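# Lower bounds for generalized Jacobian estimates in parametrized quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under linear independence and strong stability, the generalized Jacobian of the solution map of a quasi-variational inequality lies in the convex hull of one matrix for each set of semiactive constraints. We show that the gap in this estimate cannot in general be closed by describing the same map through another such inequality, with any number of variables and constraints. For a map with two parameters and three components, every such description produces a matrix at entrywise distance at least 1/15 from the generalized Jacobian. For its analogue with $N$ components, $N$ odd, the least possible overestimation factor is exactly $N$. We also construct a piecewise linear map of $\mathbb R^7$ whose generalized Jacobian is nonsingular, while the estimate always contains a singular matrix. The proofs rest on a three-point duality between a complementarity problem and its transpose.

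**Keywords**

Quasi-variational inequality, generalized Jacobian, P-matrix, reformulation, lower bound.

## 1 INTRODUCTION

Outrata (1996) proved that the solution map of a strongly stable quasi-variational inequality (QVI) is semismooth if the active constraints are linearly independent. Both the proof and the numerical applications use an upper estimate of the generalized Jacobian, obtained by declaring each semiactive constraint either active or inactive. The generalized Jacobian depends only on the map, whereas the estimate depends on the QVI describing it. One may therefore hope to remove spurious matrices by choosing a better description. For a scalar piecewise linear function this always works, thanks to the max–min representation (Ovchinnikov, 2002).

For a *given* description the discrepancy has been much studied. Outrata, Kočvara and Zowe (1998) give conditions under which a matrix of the estimate belongs to the generalized Jacobian. Dussault, Gilbert and Plaquevent-Jourdain (2025) determine the genuine matrices for the minimum of two affine maps, and Griewank (2013) computes a genuine matrix for maps given by programs. Bolte and Pauwels (2020) and Bolte et al. (2021) exhibit programs and implicit formulas that produce spurious derivatives. We know of no earlier lower bound valid for *all* descriptions of a map.

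Such bounds are the subject of this paper. The admissible descriptions are all QVIs satisfying Outrata's assumptions, followed by any smooth output map. In Section 2 we show that each of them generates a map in the opposite direction, whose Jacobians lie in the transposed estimate and which inherits a three-point inequality from the original map. In Section 3 this gives the main result, an inequality for the estimate that involves neither the size nor the conditioning of the QVI. Its smallest instance uses the space of $3\times2$ matrices of Šverák (1992). The idea that this space becomes more rigid after transposition comes from work on quasiconvexity (Müller, 2000). Section 4 gives examples in which no description is adequate for

– testing stationarity in optimization problems with QVI constraints,

– computing the Lipschitz modulus, or

– verifying nonsingularity of the generalized Jacobian in inverse problems.

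**Definition 1** (Clarke, 1983). The *generalized Jacobian* $\partial f(x_0)$ of a locally Lipschitz map $f$ is the convex hull of all limits of $\nabla f(x)$ as $x\to x_0$ through points of differentiability.

We write $x^i$ for the components of $x$, $|x|$ for its Euclidean norm, $e_j$ for the unit vectors, $\mathbf 1$ for their sum and $E$ for the unit matrix. *Piecewise affine* maps are continuous and have finitely many pieces. *Piecewise linear* maps are in addition positively homogeneous. Two vectors $z,w$ are *opposed* if $z^iw^i\le0$ for all $i$.

## 2 REALIZATIONS AND TRANSPOSITION

For a parameter $x\in\mathbb R^n$, consider the problem of finding $y\in\Gamma(x,y)$ with

$$\langle F(x,y),y'-y\rangle\ge0\quad\text{for all }y'\in\Gamma(x,y):=\{z\in\mathbb R^m\mid G(x,y,z)\le0\}.\tag{1}$$

Here $F$ is $C^1$, and the finitely many components of $G$ are $C^2$ and convex in $z$. Let $y_0$ solve (1) at $x_0$, and suppose that

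(LI) the gradients $\nabla_zG^i(x_0,y_0,y_0)$ of the active constraints are linearly independent.

Let $\lambda_0$ be the multiplier. Denote by $J$ the set of active constraints with positive multiplier, and by $K$ the set of the remaining active, or *semiactive*, constraints. Put $\mathcal L=F(x,y)+\sum_i\lambda^i\nabla_zG^i(x,y,y)$ and $\widetilde G(x,y)=G(x,y,y)$. For $T\subset K$ define, at $(x_0,y_0,\lambda_0)$,

$$D_T=\begin{bmatrix}\nabla_y\mathcal L&(\nabla_zG_{J\cup T})^\top\\-\nabla_y\widetilde G_{J\cup T}&0\end{bmatrix},\qquad R_T=\begin{bmatrix}-\nabla_x\mathcal L\\ \nabla_x\widetilde G_{J\cup T}\end{bmatrix}.$$

We use *strong stability* in the matrix form of Robinson (1980): $D_\emptyset$ is nonsingular, and its Schur complement in $D_K$ is a P-matrix, i.e. has positive principal minors. Under these assumptions (1) has a locally unique, Lipschitz and directionally differentiable solution $S(x)$, and

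$$\partial S(x_0)\subset\operatorname{conv}\{P_T\mid T\subset K\},\tag{2}$$

where $P_T$ consists of the first $m$ rows of $D_T^{-1}R_T$ (Outrata, 1996, Section 2 and Prop. 3).

**Definition 2.** A *realization* of $f:\mathbb R^n\to\mathbb R^k$ at $x_0$ consists of a QVI (1) satisfying (LI) and strong stability at some $(x_0,y_0)$, and a $C^1$ map $\pi$ with $f(x)=\pi(x,S(x))$ near $x_0$. Its *matrices* and its *estimate* are

$$M_T=\nabla_x\pi(x_0,y_0)+\nabla_y\pi(x_0,y_0)P_T,\qquad\mathcal M=\operatorname{conv}\{M_T\mid T\subset K\}.$$

By (2), $\partial f(x_0)\subset\mathcal M$. In all our examples $x_0=0$.

Every piecewise linear map has a realization. Indeed, each component is a max–min combination of its linear pieces (Ovchinnikov, 2002). Write $\max\{\alpha,\beta\}=\beta+y$ and $\min\{\alpha,\beta\}=\alpha-y$, where $y\ge0$ is complementary to $y-\alpha+\beta\ge0$. This gives a complementarity problem with a unit triangular Jacobian, which is strongly stable. Each $T$ selects one argument of every max and min, so for $k=1$ we obtain $\mathcal M=\partial f(0)$.

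We next isolate the first-order data. A *model* is a quadruple of matrices $(A,B,C,Q)$, where $C$ is an $r\times r$ P-matrix. The problem

$$z\ge0,\qquad w=Cz+Qh\ge0,\qquad\langle z,w\rangle=0\tag{3}$$

then has a unique solution $z(h)$ for each $h\in\mathbb R^n$ (Cottle, Pang and Stone, 1992, Section 3.3). The *map* and the *matrices* of the model are

$$\varphi(h)=Ah+Bz(h)\in\mathbb R^k,\qquad M_T=A-B_{\cdot T}(C_{TT})^{-1}Q_{T\cdot},\quad T\subset\{1,\dots,r\}.$$

Thus $M_T$ arises when the sign and complementarity conditions in (3) are replaced by $w^i=0$ for $i\in T$ and $z^i=0$ for $i\notin T$. The map $\varphi$ is a continuous selection of the $M_T$. Again $\mathcal M$ denotes their convex hull.

**Proposition 1.** For every realization of $f$ there is a model with the same matrices and with $\varphi=f'(x_0;\cdot)$.

*Proof.* By Outrata (1996, system (8)), $v=S'(x_0;h)$ satisfies

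$$D_K(v,u_J,z)=R_Kh+(0,0,w),\qquad z\ge0,\quad w\ge0,\quad\langle z,w\rangle=0$$

for some $u_J,z,w$. Elimination of $(v,u_J)$ by means of $D_\emptyset$ gives (3), with $C$ the Schur complement. It also expresses $f'(x_0;h)=\nabla_x\pi\,h+\nabla_y\pi\,v$ linearly through $h$ and $z$. Imposing $w_T=0$ and $z_{K\setminus T}=0$ instead of complementarity gives the linear system that defines $P_T$. □

A P-matrix $C$ admits no $z\ne0$ opposed to $Cz$ (Cottle, Pang and Stone, 1992, Section 3.3). By compactness and homogeneity there is a $\theta>0$ such that

$$\min\{|w-Cz|,\ |w-C^\top z|\}\ge\theta(|z|+|w|)\quad\text{for all opposed }z,w.\tag{4}$$

For the rest of this section fix a model, points $x_1,x_2,x_3\in\mathbb R^n$ and vectors $q_1,q_2,q_3\in\mathbb R^k$. Put $x_4=x_1$ and $h_a=x_{a+1}-x_a$. The next proof uses a penalty argument of the kind familiar from optimality conditions for equilibrium constraints. It is essential that there are only three points.

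**Proposition 2.** There are $u_1,u_2,u_3\in\mathbb R^r$ such that, with $v_a=C^\top u_a+B^\top q_a$, the vectors $u_a-u_b$ and $v_a-v_b$ are opposed for all $a,b$, and

$$\sum_a\langle u_a,Qh_a\rangle\ge\sum_a\langle q_a,B(z(x_{a+1})-z(x_a))\rangle.\tag{5}$$

*Proof.* Let $\Omega$ be the closed cone of all $(z_a,w_a)_{a=1}^3$ such that $\sum z_a=\sum w_a=0$ and $z_a,w_a$ are opposed for each $a$. For $\rho>0$ consider

$$\Phi=\sum_a\langle q_a,Bz_a\rangle-\frac\rho2\sum_a|w_a-Cz_a-Qh_a|^2.$$

By (4), $\Phi$ attains its maximum on $\Omega$. The increments of the solution $(z,w)$ of (3) from $x_a$ to $x_{a+1}$ form a point of $\Omega$ with zero penalty. Hence $\max\Phi$ is at least the right-hand side of (5).

At a maximizer put $u_a=\rho(w_a-Cz_a-Qh_a)$. Then $\nabla_{z_a}\Phi=v_a$ and $\nabla_{w_a}\Phi=-u_a$.

Suppose that $u_a-u_b$ and $v_a-v_b$ are not opposed. After exchanging $a$ and $b$ if necessary, $u_a^i>u_b^i$ and $v_a^i>v_b^i$ for some $i$. Adding $(t,-t)$ to $(z_a^i,z_b^i)$ increases $\Phi$ for small $t>0$, so this move must leave $\Omega$. This requires

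$$z_a^i=0<w_a^i\qquad\text{or}\qquad z_b^i=0>w_b^i.$$

Adding $(-t,t)$ to $(w_a^i,w_b^i)$ also increases $\Phi$, which requires

$$w_a^i=0>z_a^i\qquad\text{or}\qquad w_b^i=0<z_b^i.$$

Only two combinations are consistent. In one, $z_a^i+z_b^i$ and $w_a^i+w_b^i$ are both positive, and in the other they are both negative. Either way the third index $c$ has $z_c^iw_c^i>0$, contrary to the definition of $\Omega$. So the differences are opposed.

Since $\Omega$ is a cone, the radial derivative $\sum_a(\langle v_a,z_a\rangle-\langle u_a,w_a\rangle)$ vanishes at the maximizer. Therefore $\sum\langle q_a,Bz_a\rangle=\sum\langle u_a,w_a-Cz_a\rangle$, and

$$\max\Phi=\sum_a\langle u_a,Qh_a\rangle+\frac1{2\rho}\sum_a|u_a|^2.$$

Finally, $\sum u_a=0$, and (4) gives $\theta|u_a-u_b|\le|B^\top(q_a-q_b)|$. The $u_a$ are thus bounded independently of $\rho$. Any cluster point as $\rho\to\infty$ has the required properties. □

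**Proposition 3.** There is a piecewise affine map $\psi:\mathbb R^k\to\mathbb R^n$ whose pieces have linear parts in $\mathcal M^\top$ and which satisfies

$$\sum_a\langle\psi(q_a),x_{a+1}-x_a\rangle\ge\sum_a\langle q_a,\varphi(x_{a+1})-\varphi(x_a)\rangle.\tag{6}$$

In particular,

$$\psi(q)-\psi(q')\in\mathcal M^\top(q-q')\quad\text{for all }q,q'.\tag{7}$$

*Proof.* Take $u_a,v_a$ from Prop. 2 and put $s_a=u_a-v_a$. The number $u_a^i-u_b^i$ lies between $0$ and $s_a^i-s_b^i$. Hence there is a piecewise affine function $\sigma^i:\mathbb R\to\mathbb R$ with slopes in $[0,1]$ and $\sigma^i(s_a^i)=u_a^i$ for $a=1,2,3$. Let $\sigma$ act componentwise and define

$$\Theta(s)=\sigma(s)-s-C^\top\sigma(s).$$

The increments of $\sigma(s)$ and of $\sigma(s)-s$ are opposed, so (4) yields $|\Theta(s)-\Theta(s')|\ge\theta|s-s'|$. Thus $\Theta$ is injective with closed range. By invariance of domain it is a homeomorphism of $\mathbb R^r$. Set

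$$\psi(q)=A^\top q+Q^\top\sigma(\Theta^{-1}(B^\top q)).$$

As $\Theta(s_a)=B^\top q_a$, we have $\psi(q_a)=A^\top q_a+Q^\top u_a$, and (6) follows from (5).

The pieces of $\psi$ have linear parts

$$X(\Lambda)=A^\top-Q^\top\Lambda(E-\Lambda+C^\top\Lambda)^{-1}B^\top,$$

with $\Lambda$ diagonal and $0\le\Lambda_{ii}\le1$. Put $d(\Lambda)=\det(E-\Lambda+C^\top\Lambda)$. The $(j,l)$ entry of $d(\Lambda)X(\Lambda)$ is

$$\det\begin{bmatrix}E-\Lambda+C^\top\Lambda&B^\top e_l\\e_j^\top Q^\top\Lambda&A_{lj}\end{bmatrix}.$$

In both determinants $\Lambda_{ii}$ occurs only in column $i$, so $d$ and $dX$ are affine in each $\Lambda_{ii}$. When the diagonal of $\Lambda$ is the indicator of $T$, we have $d=\det C_{TT}>0$ and $X=M_T^\top$. Multilinear interpolation now gives

$$X(\Lambda)=\frac{\sum_T\omega_T\det C_{TT}\;M_T^\top}{\sum_T\omega_T\det C_{TT}}\in\mathcal M^\top,\qquad\omega_T=\prod_{i\in T}\Lambda_{ii}\prod_{i\notin T}(1-\Lambda_{ii}).$$

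Integration along the segment from $q'$ to $q$ proves (7). □

For the points $(-h,0,h)$ and the vectors $(-\mathbf 1,\mathbf 1,0)$, inequality (6) reads

$$\langle\psi(\mathbf 1)+\psi(-\mathbf 1)-2\psi(0),h\rangle\ge\langle\mathbf 1,\varphi(h)+\varphi(-h)\rangle.\tag{8}$$

## 3 LOWER BOUNDS FOR THE ESTIMATE

For an $N\times n$ matrix $\Xi$ consider the map $x\mapsto\max\{\Xi x,0\}$, with the maximum taken componentwise. Its *standard realization* is given by $F=y-\Xi x$, $\Gamma=\mathbb R^N_+$ and $\pi=y$. The corresponding estimate is

$$\mathcal M_0=\{\Lambda\Xi\mid\Lambda\text{ diagonal},\ 0\le\Lambda_{jj}\le1\}.$$

First let $N=2\nu+1\ge3$, and let $f_N:\mathbb R^2\to\mathbb R^N$ have the components

$$f_N^j(x)=\max\{x^1+jx^2,0\},\qquad j=-\nu,\dots,\nu.$$

Put $p=\sum_j(-1)^je_j$, $h=(1,0)$ and $d_j=(-j,1)$. For a compact set $\mathcal K$ of $N\times2$ matrices define the widths

$$W(\mathcal K)=\max_{M,M'\in\mathcal K}\langle p,(M-M')h\rangle,\qquad W_j(\mathcal K)=\max_{M,M'\in\mathcal K}\langle e_j,(M-M')d_j\rangle.$$

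The set $\partial f_N(0)$ is the convex hull of those $\Lambda\Xi$ for which the diagonal of $\Lambda$ is the indicator of an initial or final segment of $\{-\nu,\dots,\nu\}$. The sum of $(-1)^j$ over such a segment is $0$ or $(-1)^\nu$. Hence

$$W(\partial f_N(0))=1,\qquad W_j(\partial f_N(0))=0.\tag{9}$$

**Theorem 4.** The estimate $\mathcal M$ of every realization of $f_N$ at $0$ satisfies

$$W(\mathcal M)+\sum_{i\text{ odd}}\ \sum_{j\text{ even}}\frac{2\,(W_i(\mathcal M)+W_j(\mathcal M))}{|i-j|}\ge N.\tag{10}$$

Consequently:

(i) Every realization of $f_3$ has a matrix $M_T$ whose distance from $\partial f_3(0)$ in the maximum-entry norm is at least $1/15$.

(ii) If $\mathcal M$ lies in a translate of $\kappa\,\partial f_N(0)$ with $\kappa\ge0$, then $\kappa\ge N$. The standard realization attains $\kappa=N$.

*Proof.* By Props. 1 and 3 there is a map $\psi$ satisfying (7) and (8) with $\varphi=f_N$. For $U(q)=\langle\psi(q)-\psi(0),h\rangle$ we obtain

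$$U(\mathbf 1)+U(-\mathbf 1)\ge N,\qquad U(p)+U(-p)\le W(\mathcal M).\tag{11}$$

Write $\Delta_j\psi(q)=\psi(q+2e_j)-\psi(q)$. By (7), $\Delta_i\Delta_j\psi(q)$ is a difference of two elements of $2\mathcal M^\top e_j$. Thus $|\langle\Delta_i\Delta_j\psi(q),d_j\rangle|\le2W_j(\mathcal M)$, and the same holds with $i$ and $j$ exchanged. Since $d_i-d_j=(j-i)h$,

$$|\Delta_i\Delta_jU(q)|\le\frac{2\,(W_i(\mathcal M)+W_j(\mathcal M))}{|i-j|}\qquad(i\ne j).$$

Starting from $-\mathbf 1$, we reach $p$ by raising the even coordinates by $2$, we reach $-p$ by raising the odd ones, and we reach $\mathbf 1$ by raising both. Therefore $U(\mathbf 1)+U(-\mathbf 1)-U(p)-U(-p)$ telescopes into a sum with one value of $\Delta_i\Delta_jU$ for each pair of an odd $i$ and an even $j$. Together with (11), this proves (10).

For $N=3$, inequality (10) becomes

$$W+2W_{-1}+4W_0+2W_1\ge3.\tag{12}$$

If all $M_T$ are within $\delta$ of $\partial f_3(0)$, then so is every matrix in $\mathcal M$. By (9), $W\le1+6\delta$, $W_{\pm1}\le4\delta$ and $W_0\le2\delta$. Hence $1+30\delta\ge3$, which is (i).

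The lower bound in (ii) follows from (9) and (10). For its sharpness, let $\mathcal S$ be the convex hull of the indicators of initial and final segments, translated by $-\mathbf 1/2$. This set is symmetric about $0$. Each $e_j$ is a difference of two of its points, so $\pm e_j/2\in\mathcal S$. Therefore $[-\frac12,\frac12]^N\subset N\mathcal S$. □

*Remark.* The gap does not depend on $\partial f_N(0)$ having empty interior. Add $\eta(|\langle b_j,x\rangle|+|\langle b_j',x\rangle|)$ to the $j$th component, where $\eta>0$ and all the vectors $b_j$, $b_j'$, $(1,j)$ are pairwise non-parallel. The jumps of the Jacobian then span all $N\times2$ matrices. The right-hand side of (8) only increases, so (10) persists, while (9) changes by $O(\eta)$. The overestimation factor is thus at least $N-O(\eta)$.

For a general $\Xi$ with non-parallel rows, the standard estimate cannot be shrunk at all.

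**Theorem 5.** Let the rows $\xi_1,\dots,\xi_N$ of $\Xi$ be nonzero and pairwise non-parallel, and let $f(x)=\max\{\Xi x,0\}$. If a realization of $f$ at $0$ has $\mathcal M\subset\mathcal M_0$, then $\mathcal M=\mathcal M_0$. In particular, a realization with $\mathcal M=\partial f(0)$ exists if and only if $\operatorname{rank}\Xi=N$.

*Proof.* Choose $h$ with $\langle\xi_j,h\rangle\ne0$ for all $j$, and take $\psi$ from Prop. 3 satisfying (8). By (7), increments of $\psi$ along $e_j$ are multiples of $\xi_j$. Mixed differences along $e_i$ and $e_j$, $i\ne j$, therefore lie in $\mathbb R\xi_i\cap\mathbb R\xi_j=\{0\}$. It follows that

$$\psi(q)=\psi(0)+\sum_j\psi_j(q^j)\,\xi_j,$$

where $\psi_j(0)=0$ and $\psi_j$ has slopes in $[0,1]$. Now (8) gives

$$\sum_j(\psi_j(1)+\psi_j(-1))\langle\xi_j,h\rangle\ge\sum_j|\langle\xi_j,h\rangle|.$$

Since $|\psi_j(1)+\psi_j(-1)|\le1$, each of these absolute values equals $1$. So $\psi_j$ has slope $1$ on one of the intervals $[-1,0]$, $[0,1]$ and slope $0$ on the other. Every $\Xi^\top\Lambda$ with $\Lambda_{jj}\in\{0,1\}$ is then the Jacobian of $\psi$ on an open set. Hence $\mathcal M_0\subset\mathcal M$.

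As $\partial f(0)\subset\mathcal M_0$, an exact realization exists if and only if $\partial f(0)=\mathcal M_0$. This means that $\Xi x$ takes all $2^N$ strict sign patterns. That happens when $\Xi$ is surjective. It fails otherwise, because a nontrivial relation $\sum c_j\xi_j=0$ excludes any pattern that agrees with the signs of the nonzero $c_j$. □

The standard realization of $f_3$ has distance $1/3$, so the best constant in Theorem 4(i) lies between $1/15$ and $1/3$. We do not know its value, nor whether a uniform gap occurs for maps with two components.

## 4 APPLICATIONS

Consider first the minimization of $x\mapsto\mathcal J(x,f_3(x))$, with subgradients computed from the matrices of some realization. By (9) and (12), one of the four widths of $\mathcal M$ exceeds that of $\partial f_3(0)$ by at least $2/9$. Let $(q,d)$ be the pair of vectors defining this width. After a possible change of the sign of $q$, some $T$ satisfies

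$$\langle q,M_Td\rangle\ge\max_{M\in\partial f_3(0)}\langle q,Md\rangle+\tfrac19.$$

For the linear objective $\mathcal J(x,y)=\langle q,y-M_Tx\rangle$, the vector computed from $M_T$ is zero and signals stationarity. Yet the composite function decreases along $d$ at a rate of at least $1/9$ from every point. Thus each realization gives a false stationarity signal for some linear objective, although each such composite function has an exact realization of its own.

The other two applications use Prop. 3 with a proper triangle. Let $x_1,x_2,x_3\in\mathbb R^2$ be the vertices of an equilateral triangle with unit sides $h_a=x_{a+1}-x_a$, centred at $0$.

**Proposition 6.** There are a polyhedral norm $\|\cdot\|$ on $\mathbb R^4$, a number $\varepsilon>0$ and a bounded piecewise affine map $g:\mathbb R^2\to\mathbb R^4$ with $g(0)=0$ such that:

(i) $\|g(x)-g(x')\|\le|x-x'|$ for all $x,x'$.

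(ii) If the map of a model with $n=3$, $k=4$ satisfies $\|\varphi(x_a,1)-g(x_a)\|\le\varepsilon$ for $a=1,2,3$, then $\|M_T(h,0)\|\ge1+\varepsilon$ for some $T$ and some unit vector $h\in\mathbb R^2$.

*Proof.* For each $a$ take orthonormal coordinates $(\alpha,\beta)$ in which $x_a=(0,0)$ and $x_{a+1}=(1,0)$. Let $\mathcal R_a$ be the rhombus $2|\beta|\le\min\{\alpha,1-\alpha\}$. Define

$$g_a(\alpha,\beta)=\min\Big\{\tfrac12,\ \max\big\{0,\ \alpha,\ \tfrac15(4\alpha+2|\beta|)\big\}\Big\}\quad\text{for }\alpha\le\tfrac12,$$

and $g_a(\alpha,\beta)=1-g_a(1-\alpha,\beta)$ for $\alpha\ge\frac12$. Then $g_a=\alpha$ on $\mathcal R_a$, and $|\nabla g_a|\le2/\sqrt5$ almost everywhere outside $\mathcal R_a$.

Since $\arctan\frac12<\pi/6$, the rhombi meet only at the points $x_a$. Put $(c_1,c_2,c_3)=(1,-1,0)$. As $\sum c_a=0$, there is a continuous function on the union of the rhombi with gradient $c_ah_a$ on $\mathcal R_a$. Extend it by triangulation to a bounded piecewise affine function $\gamma$ on $\mathbb R^2$, with Lipschitz constant $L$. Choose $\eta>0$ with $2/\sqrt5+\eta L\le1-\eta$.

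Let $g$ be the map $(g_1,g_2,g_3,\eta\gamma)$ minus its value at $0$, and set

$$\|y\|=\max_{a,\pm}\frac{|y^a\pm y^4|}{1\pm\eta c_a},\qquad\varepsilon=\frac{\eta^2}{36}.$$

The gradient of $g_a\pm\eta\gamma$ has length $1\pm\eta c_a$ on $\mathcal R_a$ and at most $1-\eta$ elsewhere. This proves (i).

For (ii), let $\kappa$ be the maximum of $\|M_T(h,0)\|$ over all $T$ and all unit vectors $h$. Apply Prop. 3 to the points $(x_a,1)$ and the vectors $q_a=e_a$, and keep only the first two components of $\psi$. Since $|y^a|\le\|y\|$, relations (6) and (7) give

$$\sum_a\langle\psi(e_a),h_a\rangle\ge3-6\varepsilon,\qquad\langle\psi(e_a)-\psi(\mp e_4),h\rangle\le\kappa(1\pm\eta c_a)|h|\quad(h\in\mathbb R^2).$$

Put $h_a^\pm=h_a\pm\frac12\eta c_ah_3$. Then $\sum_ah_a^\pm=0$ and $|h_a^\pm|^2=1\mp\frac12\eta c_a+\frac14\eta^2c_a^2$. Consequently

$$\begin{aligned}6-12\varepsilon&\le\sum_{a,\pm}\langle\psi(e_a)-\psi(\mp e_4),h_a^\pm\rangle\\&\le\kappa\sum_{a,\pm}(1\pm\eta c_a)\Big(1\mp\frac{\eta c_a}4+\frac{\eta^2c_a^2}8\Big)=\kappa\Big(6-\frac{\eta^2}2\Big).\end{aligned}$$

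Hence $\kappa\ge(1-2\varepsilon)/(1-3\varepsilon)\ge1+\varepsilon$. □

*Remark.* A ReLU network defines a model with triangular $C$, in which the last parameter multiplies the biases. So $g$ cannot be approximated by networks, of any size, whose Jacobians have norm at most $1$ for all activation patterns. In contrast, norm-constrained networks are universal for outputs in the maximum norm (Anil, Lucas and Grosse, 2019) and for Euclidean norms (Goujon, 2026).

For a bounded piecewise affine map $g$, let $\widehat g(x,t)=t\,g(x/t)$ for $t>0$ and $\widehat g(x,t)=0$ for $t\le0$. This map is piecewise linear. Its Jacobians are $0$ and the matrices $[P\ \ b]$, where $Px+b$ is a piece of $g$.

**Proposition 7.** Equip $\mathbb R^3$ with the Euclidean norm and $\mathbb R^4$ with the norm of Prop. 6. There is a nonzero piecewise linear $f:\mathbb R^3\to\mathbb R^4$ such that, in every realization at $0$, the bound $\max_T\|M_T\|$ is at least $1+\varepsilon/2$ times the Lipschitz modulus of $f$.

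*Proof.* The map $f(x,t)=\widehat g(x,\delta t)$ has Lipschitz modulus at most $1+O(\delta)$. After rescaling $t$, Props. 1 and 6 give $\max_T\|M_T\|\ge1+\varepsilon$. Take $\delta>0$ small. □

This factor is very close to $1$, but it suffices for a qualitative failure in the inverse problem $f(x)=y$. Clarke's inverse function theorem and the nonsmooth Newton method of Qi and Sun (1993) both ask that all matrices of the generalized Jacobian be nonsingular. It can be impossible to verify this through the estimate.

**Theorem 8.** There is a piecewise linear $f:\mathbb R^7\to\mathbb R^7$ such that all matrices in $\partial f(0)$ are nonsingular, whereas the estimate $\mathcal M$ of every realization at $0$ contains a singular matrix.

*Proof.* Take $g$ from Prop. 6. Give the space of pairs $\zeta=(x,y)\in\mathbb R^2\times\mathbb R^4$ the norm $\|\zeta\|=\max\{|x|,\|y\|\}$. The map $H_0(x,y)=(x,g(x))$ is $1$-Lipschitz and vanishes at $0$. Let $\mu>0$ be small, and put $\delta=\mu^2$ and $\zeta_a=(x_a,g(x_a)/(1+\mu))$. The constants implied by $O(\mu)$ below depend only on the data of Prop. 6.

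*Construction.* Choose linear maps $H_1,\dots,H_l$ of norm at most $1$ whose convex hull contains all linear maps of norm at most $1-\delta$. Choose $\delta$-Lipschitz functions $\chi_0,\dots,\chi_l:\mathbb R\to[0,1]$ with disjoint compact supports, each equal to $1$ on some open interval, and with $\chi_0(\log\|\zeta_a\|)=1$ for all $a$. The map

$$\zeta\mapsto\sum_{i=0}^l\chi_i(\log\|\zeta\|)\,H_i(\zeta)$$

has compact support. It is $(1+\delta)$-Lipschitz because $\|H_i(\zeta)\|\le\|\zeta\|$.

Mollify it with a narrow even kernel and interpolate on a fine uniform triangulation. This yields a bounded piecewise affine map $H$ that is $(1+2\delta)$-Lipschitz, satisfies $\|H(\zeta_a)-H_0(\zeta_a)\|\le\delta$, and coincides with each $H_i$, $i\ge1$, on a nonempty open set. Define

$$f(\zeta,t)=\big(\zeta-(1-2\delta)\widehat H(\zeta,t),\ t\big).$$

Every matrix in $\partial f(0)$ is block triangular with diagonal blocks $E-P$ and $1$, where $\|P\|\le1-4\delta^2$. It is therefore nonsingular. Moreover, by the choice of the $H_i$,

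$$\operatorname{diag}(E-P,1)\in\partial f(0)\quad\text{whenever }\|P\|\le1-3\delta.\tag{13}$$

*A bound on inverse matrices.* Suppose that the estimate $\mathcal M$ of some realization contains no singular matrix. It is convex and contains $E$, so all its determinants are positive. In particular $M_T'=E+M_T/\mu$ has positive determinant. We claim that

$$M_T'(\zeta,t)=(\zeta',0)\quad\Longrightarrow\quad(1-3\delta)\|\zeta\|\le\|\zeta'\|.\tag{14}$$

Otherwise $\zeta\ne0$, and there is a linear map $P$ with $P\zeta=\zeta'$ and $\|P\|\le1-3\delta$. Then $M_T/\mu+\operatorname{diag}(E-P,1)$ annihilates $(\zeta,t)$. By (13) this matrix is a positive multiple of an element of $\mathcal M$, a contradiction.

*The inverse model.* Let $(A,B,C,Q)$ be the model from Prop. 1. Put $A'=E+A/\mu=M'_\emptyset$, $B'=B/\mu$ and $C'=C-QA'^{-1}B'$. Schur's determinant formula gives

$$\det C'_{TT}=\det C_{TT}\,\det M'_T/\det A'>0.$$

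Hence $(A'^{-1},-A'^{-1}B',C',QA'^{-1})$ is a model. It arises by solving $h'=A'h+B'z$ for $h$ and substituting in (3). Its map therefore sends $h+f(h)/\mu$ to $h$, and its matrices are $(M_T')^{-1}$. By (14), the $\zeta$-component of this map is Lipschitz with constant $1/(1-3\delta)$ on each hyperplane where the last coordinate is fixed.

Precede this model by the linear map $(x,t)\mapsto((x,0),(1+1/\mu)t)$, and follow it by the projection onto $y$. We obtain a model with $n=3$ and $k=4$, whose matrices $M''_T$ satisfy

$$\|M''_T(h,0)\|\le|h|/(1-3\delta).$$

Since $\zeta_a+(\zeta_a-H_0(\zeta_a))/\mu=(x_a,0)$, we have

$$(\zeta_a,1)+f(\zeta_a,1)/\mu=\big((x_a,0)+O(\mu),\ 1+1/\mu\big).$$

By the Lipschitz property just noted, the map of the last model takes the value $g(x_a)+O(\mu)$ at $(x_a,1)$. For $\mu$ small enough, independently of the realization, this contradicts Prop. 6(ii). □
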